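# Level Sets and Overflow: A Short Proof of Corrected Trajectory Recovery in Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The main guarantee of TRACE (Fan, Zhang and Cheng, 2026) says that a mixing trajectory of bounded total variation can be recovered from $T$ observations with mean squared error of order $T^{-2/3}$. **As printed, that theorem is false**: its quadratically penalized estimator has variance of order at least $T^{-1/6}$. Deleting the square in the penalty restores the rate, under the same hypotheses and with the same scaling $\lambda\asymp T^{1/3}$. We prove this from scratch in about a page. The error is cut into level sets, and the noise on each level set is bounded by the overflow of a finite buffer. The proof uses no entropy estimate, chaining or union bound, loses no logarithm, gives explicit constants, and allows martingale noise. The printed dependence on the noise level also needs correction, and we obtain the optimal one.

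## 1. Introduction

Temporal causal representation learning recovers latent variables, and the mechanisms that drive them, from observed sequences. These mechanisms may drift, as when a walk turns into a run. Fan et al. (2026) describe such drift by a path in a simplex whose vertices are $K$ atomic mechanisms. They inherit identifiability of the latent variables from Yao et al. (2022), and name recovery of the path as their main theoretical contribution. Their Theorem 4.2 bounds the error at one time step. Their Theorem 4.3 claims the rate $T^{-2/3}$ for the whole path.

The first result is a line of linear algebra. The second is harder, because a path of bounded variation may spend its variation anywhere. The estimator must find where the path moves, and the proof must control the noise against all such paths at once. The arguments we know do this with substantial theory or at the cost of a logarithm.

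This leaves a concrete question: **which recovery theorem is true, and how little is needed to prove it?**

**Our Approach.** Each level set of a scalar sequence is a union of intervals, and a total variation penalty charges a fixed price $b$ per interval. Feed the noise into a buffer of capacity $b$. The net input during an interval is at most $b$ plus whatever overflows. Hence the total overflow, a single random variable, controls every union of intervals. One exponential potential bounds its expectation.

**Contributions.** **(1) Problem.** We show that the printed theorem fails and that no retuning of $\lambda$ saves it. **(2) Theory.** We give a short, self-contained proof of the corrected theorem for the full class of trajectories and noise laws. **(3) Sharpness.** We show that the leading term of our bound is optimal in every parameter. **(4) Original estimator.** We prove the rate for the quadratic penalty when the variation is evenly spread in time.

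## 2. Related Work

**Total Variation Denoising.** The corrected estimator is total variation denoising (Rudin et al., 1992), known for vector sequences as the group fused lasso (Bleakley and Vert, 2011). Its scalar $T^{-2/3}$ rate is due to Mammen and van de Geer (1997), whose proof rests on the metric entropy of the bounded variation ball and on empirical process theory. The projection argument of Dalalyan et al. (2017) and Ortelli and van de Geer (2019) avoids entropy but loses a logarithm. Chatterjee (2024) derives near-minimax rates from a pointwise min-max formula. Our contribution is an elementary proof of the exact rate, not the rate itself.

**Limits of Linear Smoothing.** Donoho and Johnstone (1998) attained the rate by wavelet shrinkage, using minimax theory over Besov bodies. They also showed that linear estimators achieve only $T^{-1/2}$; see also Sadhanala et al. (2016). Our negative results are instances of this phenomenon and of the hypercube method of Assouad (1983). We include direct proofs.

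**Level Sets, Queues and Taut Strings.** Our ingredients have precedents. Suprema with a negative quadratic term are the offset complexities of Rakhlin and Sridharan (2014). Slicing a total variation energy into level sets is standard in imaging (Chambolle, 2005). Exponential martingales for queues go back to Kingman (1964), and Asmussen and Pihlsgård (2007) study loss rates of finite buffers.

The closest calculation is that of Lifshits and Podchishchailov (2024). They find the limiting energy of the Brownian taut string by integrating over drifts, using the truncated variation asymptotics of Łochowski and Miłoś (2013). Our Lemmas A.1 and A.2 are finite-sample, sub-Gaussian counterparts of that calculation. None of these results is assumed below.

## 3. Problem Formulation

### 3.1 Generative Model

The latent process is $z_t=f(z_{t-L:t-1};\theta_t)+\text{noise}$, where $\theta_t=\sum_{k=0}^{K-1}\alpha^*_{t,k}\theta^{(k)}$ is a convex combination of atomic parameters. Put $m=K-1$. We omit the weight of mechanism $0$, so that $\alpha_t^*\in\mathbb R^m$.

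Let $\hat z_t\in\mathbb R^d$ be the learned representation and $\hat\mu(\theta)$ its conditional mean under parameter $\theta$. Write $\hat\mu^{(k)}=\hat\mu(\theta^{(k)})$, and let $B$ have columns $\hat\mu^{(k)}-\hat\mu^{(0)}$ for $1\le k\le m$. Then

$$y_t:=\hat z_t-\hat\mu^{(0)}=B\alpha_t^*+r_t+\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$

where $\varepsilon_t=\hat z_t-\hat\mu(\theta_t)$ is the noise and $r_t=\hat\mu(\theta_t)-\sum_{k=0}^{K-1}\alpha^*_{t,k}\hat\mu^{(k)}$ is the interpolation residual. This is the model in which Fan et al. analyze recovery (their Appendix A.6). Like them, we treat $B$ as a fixed known matrix.

### 3.2 Assumptions and Notation

Norms and inner products of vectors and sequences are Euclidean. We write $\mathrm{TV}(x)=\sum_{t<T}\|x_{t+1}-x_t\|$.

**Assumption 3.1 (Basis and Residual).** The $m$ singular values of $B$ lie in $[\sigma_{\min},\sigma_{\max}]$ with $\sigma_{\min}>0$. The residuals, which may be random, satisfy $\|r_t\|\le\delta$.

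**Assumption 3.2 (Trajectory and Noise).** The trajectory is deterministic and $\mathrm{TV}(\alpha^*)\le V$ for some $V>0$. The noise is adapted to a filtration $(\mathcal F_t)$, and for some $\sigma>0$,

$$\mathbb E\big[e^{\langle a,\varepsilon_t\rangle}\mid\mathcal F_{t-1}\big]\le e^{\sigma^2\|a\|^2/2}\qquad\text{for all }a\in\mathbb R^d.$$

The noise condition forces conditional mean zero. It includes the i.i.d. sub-Gaussian noise of Fan et al. Define the risk, effective noise level and condition number by

$$R(\hat\alpha)=\frac1T\sum_{t=1}^T\mathbb E\|\hat\alpha_t-\alpha_t^*\|^2,\qquad \nu=\frac{\sigma\sqrt{K-1}}{\sigma_{\min}},\qquad \kappa=\frac{\sigma_{\max}}{\sigma_{\min}}.$$

### 3.3 Problem Statement

For $p\in\{1,2\}$ and $\lambda>0$, let

$$\hat\alpha^{(p)}=\arg\min_{\alpha}\ \sum_{t=1}^T\|y_t-B\alpha_t\|^2+\lambda\sum_{t=1}^{T-1}\|\alpha_{t+1}-\alpha_t\|^p.\tag{2}$$

In this notation, Theorem 4.3 of Fan et al. asserts that for $\lambda\asymp T^{1/3}$,

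$$R(\hat\alpha^{(2)})=O\!\left(\Big(\frac{\nu V}{T}\Big)^{2/3}+\frac{\delta^2}{\sigma_{\min}^2}\right).\tag{3}$$

Our goal is to prove as much of (3) as is true without strengthening its hypotheses.

## 4. Recovery Theory

We state the recovery bounds first, then show why they must depart from (3). Proofs are in Appendix A. The proof of the main theorem is contained entirely in Appendix A.2.

### 4.1 Recovery of Mixing Coefficients

For completeness we begin with the pointwise result of Fan et al. The curvature bound below is a quantitative form of their smoothness assumption A5.

**Theorem 4.1 (Pointwise Recovery).** *Under Assumption 3.1,*

$$\|B^\dagger y_t-\alpha_t^*\|\le\frac{\|\varepsilon_t\|+\delta}{\sigma_{\min}}.$$

*If $\hat\mu$ is $C^2$ with $\|\nabla^2\hat\mu(\theta)[U,U]\|\le M\|U\|^2$ on the convex hull of the atomic parameters, one may take $\delta=M\rho^2$, where $\rho=\max_k\|\theta^{(k)}-\theta^{(0)}\|$.*

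Pooling observations over time gives the main theorem.

**Theorem 4.2 (Trajectory Recovery).** *Under Assumptions 3.1 and 3.2, take $\lambda=2(m\sigma_{\max}\sigma^2)^{2/3}(T/V)^{1/3}$. Then for every $T\ge1$,*

$$R(\hat\alpha^{(1)})\le12\Big(\frac{\kappa\nu^2V}{T}\Big)^{2/3}+\frac{2\nu^2}{T}+\frac{4\delta^2}{\sigma_{\min}^2}.\tag{4}$$

The condition number disappears if one inverts $B$ before smoothing, which is also the order used in the TRACE algorithm.

**Corollary 4.3 (Recovery without the Condition Number).** *Under the same assumptions, let $\tilde\alpha$ minimize $\sum_t\|B^\dagger y_t-\alpha_t\|^2+\lambda\,\mathrm{TV}(\alpha)$ with $\lambda=2(\nu^4T/V)^{1/3}$. Then*

$$R(\tilde\alpha)\le12\Big(\frac{\nu^2V}{T}\Big)^{2/3}+\frac{2\nu^2}{T}+\frac{4\delta^2}{\sigma_{\min}^2}.\tag{5}$$

**Remark 4.4 (Comparison with the Printed Bound).** For $T\ge\nu^2/V^2$, the right side of (5) is at most

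$$14\,\nu^{2/3}\Big(\frac{\nu V}{T}\Big)^{2/3}+\frac{4\delta^2}{\sigma_{\min}^2}.$$

This is the bound in (3) for each fixed $\nu$, with an absolute constant when $\nu\le1$. Proposition 4.7 shows that no estimator can remove the factor $\nu^{2/3}$. A term such as $\nu^2/T$ is needed as $V\to0$, since even a constant trajectory must be estimated.

**Remark 4.5 (Simplex and State Dependence).** Projecting each estimate onto the simplex cannot increase its error. Also, conditional means generally depend on the past. Corollary 4.3 holds with the same proof for known $\mathcal F_{t-1}$-measurable matrices $B_t$ whose $m$ singular values are at least $\sigma_{\min}$.

### 4.2 Necessity of the Corrections

**Proposition 4.6 (Failure of the Quadratic Penalty).** *Let $d=m=1$, $B=1$ and $\delta=0$, and let the noise be i.i.d. and centered with variance $\tau^2>0$.*

*(a) For every trajectory and every $\lambda\ge1$, we have $R(\hat\alpha^{(2)})\ge\tau^2/(4\pi\sqrt\lambda)$.*

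*(b) For every deterministic $T\times T$ matrix $H$, some trajectory in $[0,1]$ with $\mathrm{TV}(\alpha^*)\le1$ has $R(Hy)\ge(1-o(1))\,\tau/(8\sqrt T)$, uniformly in $H$.*

For $\lambda\asymp T^{1/3}$, part (a) gives risk of order at least $T^{-1/6}$, contradicting (3). Part (b) excludes every other deterministic tuning, as well as linear moving averages. Appendix A.3 realizes this setting by a latent process.

**Proposition 4.7 (Optimal Noise Dependence).** *Fix $m,\sigma,\sigma_{\min}$ and $V$. In model (1), let $B=\sigma_{\min}I_m$ and $\delta=0$, with i.i.d. $\mathcal N(0,\sigma^2I_m)$ noise. For all large $T$, every estimator has risk at least $\frac17(\nu^2V/T)^{2/3}$ at some trajectory in the simplex with $\mathrm{TV}(\alpha^*)\le V$.*

To keep the quadratic penalty, one must therefore restrict the trajectories. The condition below holds, for example, when every step has length at most $V/T$.

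**Proposition 4.8 (Evenly Spread Variation).** *Suppose Assumptions 3.1 and 3.2 hold and $\sum_t\|\alpha^*_{t+1}-\alpha^*_t\|^2\le V^2/T$. With $\lambda=\sigma_{\min}^2(\nu T/V)^{4/3}$,*

$$R(\hat\alpha^{(2)})\le2\Big(\frac{\nu^2V}{T}\Big)^{2/3}+\frac{2\nu^2}{T}+\frac{2\delta^2}{\sigma_{\min}^2}.$$

## 5. Conclusion

Mixing trajectories of bounded variation are recoverable at the rate $T^{-2/3}$ once increments are penalized by their length instead of their squared length. The proof consists of one drift inequality, one integral over levels, and the optimality of the estimator.

**Limitations.** We prove a corrected theorem, since the printed one is false. We take the encoder and basis as given, and do not revisit identifiability of the latent variables. Our tuning depends on $V$ and $\sigma$, although the underlying bound (8) holds for every $\lambda$. Nothing here assesses the experiments of Fan et al.

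## Appendix A. Proofs

### A.1 Proof of Theorem 4.1: Pointwise Recovery

By (1), $B^\dagger y_t-\alpha_t^*=B^\dagger(r_t+\varepsilon_t)$, and $\|B^\dagger\|\le1/\sigma_{\min}$. This gives the first claim.

The residual $r_t$ is unchanged when an affine function is subtracted from $\hat\mu$. Subtract the tangent map at $\theta^{(0)}$. By Taylor's theorem, what remains has norm at most $M\rho^2/2$ on the convex hull. Hence $\|r_t\|\le M\rho^2$. ∎

### A.2 Proof of Theorem 4.2: Trajectory Recovery

In both lemmas, $b>0$ and $\xi_1,\dots,\xi_T$ are adapted real random variables with $\mathbb E[e^{\gamma\xi_t}\mid\mathcal F_{t-1}]\le e^{\gamma^2\sigma^2/2}$ for all $\gamma\in\mathbb R$.

**Lemma A.1 (Overflow).** *For each $h>0$ there is a random variable $L(h)\ge0$ such that every union $A\subseteq\{1,\dots,T\}$ of $n$ disjoint intervals satisfies*

$$\sum_{t\in A}(\xi_t-h)\le nb+L(h),\qquad\text{and}\qquad\mathbb EL(h)\le\frac{Th}{e^{2bh/\sigma^2}-1}.$$

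*Proof.* Run a buffer with capacity $b$ and drain $h$. Starting from $Q_0=0$, put

$$X_t=Q_{t-1}+\xi_t-h,\qquad Q_t=\min\{(X_t)_+,\,b\},\qquad L_t=(X_t-b)_+,$$

and let $L(h)=\sum_tL_t$. Since $X_t\le Q_t+L_t$, we have $\xi_t-h\le Q_t-Q_{t-1}+L_t$. On each interval the differences of $Q$ telescope to at most $b$, which proves the first claim.

Let $\gamma=2h/\sigma^2$ and $\varphi(x)=e^{\gamma x}-\gamma x$. Given $\mathcal F_{t-1}$, the variable $e^{\gamma(\xi_t-h)}$ has mean at most $1$, and $\xi_t$ has mean $0$. Therefore

$$\mathbb E\varphi(X_t)\le\mathbb E\varphi(Q_{t-1})+\gamma h.$$

The function $\varphi$ is convex and minimal at $0$, so

$$\varphi(X_t)\ge\varphi(Q_t)+\varphi'(b)L_t.$$

Combine these inequalities, sum over $t$, and use $\varphi(Q_T)\ge\varphi(Q_0)$. This gives $\varphi'(b)\,\mathbb EL(h)\le T\gamma h$, where $\varphi'(b)=\gamma(e^{\gamma b}-1)$. ∎

**Lemma A.2 (Level Sets).** *For $x\in\mathbb R^T$, let $\Psi_\xi(x)=\langle\xi,x\rangle-\frac12\|x\|^2-b\,\mathrm{TV}(x)$. Then*

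$$\mathbb E\sup_x\Psi_\xi(x)\le\frac{\sigma^2}{2}+\frac{\pi^2\sigma^4T}{12b^2}.$$

*Proof.* First let $x\ge0$, and put $A_h=\{t:x_t>h\}$ and $S=\sum_t\xi_t$. The numbers $x_t$, $x_t^2/2$ and $\mathrm{TV}(x)$ are the integrals over $h>0$ of $\mathbf 1_{A_h}(t)$, $h\mathbf 1_{A_h}(t)$ and $\mathrm{TV}(\mathbf 1_{A_h})$. Thus

$$\Psi_\xi(x)=\int_0^\infty\Big[\sum_{t\in A_h}(\xi_t-h)-b\,\mathrm{TV}(\mathbf 1_{A_h})\Big]dh.$$

If $A_h=\{1,\dots,T\}$, the integrand equals $S-Th$. Otherwise each maximal interval of $A_h$ contributes at least one jump to $\mathbf 1_{A_h}$, and Lemma A.1 bounds the integrand by $L(h)$. Hence

$$\Psi_\xi(x)\le\frac{(S_+)^2}{2T}+\int_0^\infty L(h)\,dh.\tag{6}$$

Since $\int_0^\infty s\,ds/(e^s-1)=\pi^2/6$, the last integral has expectation at most $\pi^2\sigma^4T/(24b^2)$.

For general $x$, we have $\Psi_\xi(x)=\Psi_\xi(x_+)+\Psi_{-\xi}(x_-)$. Add (6) for $\xi$ and for $-\xi$, and use $\mathbb ES^2\le T\sigma^2$. ∎

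*Proof of Theorem 4.2.* Put $u=\hat\alpha^{(1)}-\alpha^*$ and $v_t=Bu_t$.

**Step 1: Optimality.** The objective in (2) is $\sum_t\|B\alpha_t\|^2$ plus a convex function. Its value at $\alpha^*$ therefore exceeds its minimum by at least $\|v\|^2$. Expanding, and using $\mathrm{TV}(\hat\alpha^{(1)})\ge\mathrm{TV}(u)-V$, gives

$$2\|v\|^2\le2\langle\varepsilon+r,v\rangle+2\lambda V-\lambda\,\mathrm{TV}(u).$$

As $2\langle r,v\rangle\le2T\delta^2+\frac12\|v\|^2$, it follows that

$$\|v\|^2\le4\lambda V+4T\delta^2+4\Big[\langle\varepsilon,v\rangle-\tfrac12\|v\|^2-\tfrac\lambda2\mathrm{TV}(u)\Big].\tag{7}$$

**Step 2: Coordinates.** Let $e_1,\dots,e_m$ be an orthonormal basis of the range of $B$. Set $\xi^j_t=\langle e_j,\varepsilon_t\rangle$ and $v^j_t=\langle e_j,v_t\rangle$. By Cauchy–Schwarz, $\sum_j\mathrm{TV}(v^j)\le\sqrt m\,\sigma_{\max}\mathrm{TV}(u)$. With $b=\lambda/(2\sqrt m\,\sigma_{\max})$, the bracket in (7) is thus at most $\sum_j\Psi_{\xi^j}(v^j)$. Lemma A.2 and $\|v\|\ge\sigma_{\min}\|u\|$ now give, for every $\lambda>0$,

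$$\sigma_{\min}^2R(\hat\alpha^{(1)})\le\frac{4\lambda V}{T}+\frac{4\pi^2(m\sigma_{\max}\sigma^2)^2}{3\lambda^2}+\frac{2m\sigma^2}{T}+4\delta^2.\tag{8}$$

For the stated $\lambda$, the first two terms sum to $(8+\pi^2/3)(m\sigma_{\max}\sigma^2V/T)^{2/3}$. Since $8+\pi^2/3<12$, this proves (4). ∎

*Proof of Corollary 4.3.* The data $B^\dagger y_t$ satisfy (1) with basis $I_m$, residual bound $\delta/\sigma_{\min}$ and noise parameter $\sigma/\sigma_{\min}$. Apply Theorem 4.2. ∎

### A.3 Proof of Proposition 4.6: Failure of the Quadratic Penalty

Let $D$ be the first-difference matrix. The path Laplacian $D^\top D$ has eigenvalues

$$4\sin^2\frac{\pi i}{2T}\in\Big[\frac{4i^2}{T^2},\frac{\pi^2i^2}{T^2}\Big],\qquad i=0,\dots,T-1.\tag{9}$$

Every linear estimator satisfies

$$T\,R(Hy)=\|(I-H)\alpha^*\|^2+\tau^2\|H\|_F^2.\tag{10}$$

**Part (a).** Here $H=(I+\lambda D^\top D)^{-1}$. By (9), at least $T/(\pi\sqrt\lambda)$ of its eigenvalues are at least $1/2$. So $\|H\|_F^2\ge T/(4\pi\sqrt\lambda)$.

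**Part (b).** Let $G$ be the maximum of (10) over the steps $\alpha_t^*=\mathbf 1\{t\ge j\}$, $1\le j\le T+1$. The indicator of an interval $J$ is a difference of two steps, so $\|(I-H)\mathbf 1_J\|\le2\sqrt G$. If $J$ has length $\ell=\lfloor16G\rfloor+1$, then $\|H\mathbf 1_J\|\ge\frac12\|\mathbf 1_J\|$.

There are $\lfloor T/\ell\rfloor$ disjoint intervals of this length, and their indicators are orthogonal. Hence $G\ge\tau^2\|H\|_F^2\ge\tau^2\lfloor T/\ell\rfloor/4$. It follows that $T\le(16G+1)(4G/\tau^2+1)$, so $G\ge(1-o(1))\,\tau\sqrt T/8$. ∎

**A Latent Process Realizing the Counterexample.** In the generative model of Fan et al. (their Section 3.1), take $f(z;\theta)=z/2+\theta$ with $\theta^{(0)}=0$ and $\theta^{(1)}=1$. Let the observation map and encoder be the identity, and let the noise have density proportional to $e^{-x^4}$. Then $B=1$, $\delta=0$, and the noise is i.i.d. sub-Gaussian.

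Their sufficient variability condition holds as well. With $w_k=z_t-z_{t-1}/2-k$, the second and third mixed derivatives of the log-density across the two domains are $(6w_0^2,6w_1^2)$ and $(12w_0,12w_1)$. These vectors have determinant $72w_0w_1$, which is nonzero almost everywhere.

**Where the Printed Argument Breaks.** Step 4 of their Appendix A.6 bounds the variance trace by $O(T/\lambda)$, whereas part (a) shows it is of order at least $T/\sqrt\lambda$. Their Step 6 then cites Tibshirani (2014), whose bounded variation rate concerns an unsquared penalty.

### A.4 Proof of Proposition 4.7: Optimal Noise Dependence

**Step 1: A random trajectory.** Put $\ell=\lceil(\nu T/V)^{2/3}\rceil$, $n=\lfloor T/\ell\rfloor$ and $a=\nu/\sqrt{m\ell}$. On each of the first $n$ blocks of length $\ell$, set each coordinate of $\alpha^*$ to $0$ or $a$ by an independent fair coin. Set $\alpha^*=0$ afterwards. Then

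$$\mathrm{TV}(\alpha^*)\le na\sqrt m\le\nu T/\ell^{3/2}\le V.$$

For large $T$ we have $ma\le1$, so the trajectory lies in the simplex.

**Step 2: One coin at a time.** Condition on all coins but one. The two possible data densities $q_0,q_1$ are Gaussian with covariance $\sigma^2I$, and their means are $\sigma_{\min}a\sqrt\ell=\sigma$ apart. Any estimate $\hat x$ of an entry governed by this coin has average squared error

$$\frac12\int\big(\hat x^2q_0+(\hat x-a)^2q_1\big)\ge\frac{a^2}{4}\int\min(q_0,q_1)=\frac{a^2}{2}\Phi(-\tfrac12)>0.15\,a^2,$$

where $\Phi$ is the standard normal distribution function. There are $mn\ell$ such entries. The average risk is therefore at least $0.15\,n\nu^2/T=(0.15-o(1))(\nu^2V/T)^{2/3}$, and $0.15>1/7$. ∎

### A.5 Proof of Proposition 4.8: Evenly Spread Variation

In the singular bases of $B$, with singular values $s_j$, problem (2) with $p=2$ separates into $m$ scalar problems. The error in coordinate $j$ is

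$$(H_j-I)\alpha^{*j}+\frac{H_j\varepsilon^j}{s_j}+\frac{H_jr^j}{s_j},\qquad H_j=\Big(I+\frac{\lambda}{s_j^2}D^\top D\Big)^{-1}.$$

Since $x^2/(1+x)^2\le x/4$ for $x\ge0$, the first term has squared norm at most $\lambda\|D\alpha^{*j}\|^2/(4s_j^2)$.

The noise is centered and uncorrelated in time. So the second term has mean zero and expected squared norm at most $\sigma^2\|H_j\|_F^2/s_j^2$. By (9),

$$\|H_j\|_F^2\le1+\int_0^\infty\Big(1+\frac{4\lambda x^2}{s_j^2T^2}\Big)^{-2}dx=1+\frac{\pi s_jT}{8\sqrt\lambda}.$$

The third term has norm at most $\|r^j\|/s_j$. Separate it using $\|a+c\|^2\le2\|a\|^2+2\|c\|^2$, sum over $j$, and write $\omega=\sqrt\lambda/\sigma_{\min}$. This gives

$$R(\hat\alpha^{(2)})\le\frac{\omega^2V^2}{2T^2}+\frac{\pi\nu^2}{4\omega}+\frac{2\nu^2}{T}+\frac{2\delta^2}{\sigma_{\min}^2}.$$

At $\omega=(\nu T/V)^{2/3}$, the first two terms sum to $(\frac12+\frac\pi4)(\nu^2V/T)^{2/3}$, and $\frac12+\frac\pi4<2$. ∎
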